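# Sharp Density Level Set Estimation on Manifolds with a Calibrated DBSCAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the connected components of a level set $\{f\ge\lambda\}$ can be recovered in Hausdorff distance from $n$ samples on an unknown $d$-dimensional manifold of reach bounded below. For $\beta$-regular level sets, Jiang (2017) obtained the rate $\widetilde O(n^{-1/(2\beta+d\max\{1,\beta\})})$ and asked whether it is optimal for $\beta>1$. It is not. The minimax rate, logarithms included, is
$$\Big(\frac{\log n}{n}\Big)^{\frac1{2\beta+d}}+\Big(\frac{\log n}{n^{2+4/d}}\Big)^{\frac2{2d+\beta(d+4)}},$$
where the second term is shown to be necessary in codimension at least two. When the first term dominates, as it does for every $\beta$ if $d\le6$, we also find the exact minimax constant among estimates that contain the level set. Not knowing the manifold leaves this constant unchanged, and connectedness of the clusters lowers it by an explicit factor. Finally, we attain the rate without knowing $\beta$ or $d$.

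## 1. Introduction

DBSCAN (Ester et al., 1996) calls a sample a *core-point* when a small ball around it holds enough samples, and it links nearby core-points into clusters. These clusters estimate the components of a density level set $L=\{f\ge\lambda\}$. The aim of this paper is to find the best possible accuracy for that task when the data lie on an unknown manifold.

The closest work is Jiang (2017). He assumes that outside $L$ the deficit $\lambda-f$ is comparable to the $\beta$-th power of the distance to $L$. His main theorem gives DBSCAN a Hausdorff error of $\widetilde O(n^{-1/(2\beta+d\max\{1,\beta\})})$. For $\beta\le1$ this matches the lower bound of Tsybakov (1997) up to logarithms, and the case $\beta>1$ is left open.

In Euclidean space, the rate $(\log n/n)^{1/(2\beta+d)}$ is known under related conditions (Tsybakov, 1997; Singh et al., 2009). Wang et al. (2019) and Jang and Jiang (2019) analyze DBSCAN further in that setting. We know of no exact constant under $\beta$-regularity, even there.

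On manifolds, Cholaquidis et al. (2022) prove Hausdorff consistency of plug-in level sets. Berenfeld and Hoffmann (2021) estimate a Hölder density at a point, optimally when the manifold is sufficiently smoother than the density or is a curve. Divol (2022) estimates the volume measure of a $C^k$ manifold at Wasserstein rate $(\log n/n)^{k/d}$ and uses it to normalize a kernel estimator. These results do not settle Jiang's question, in which $f$ has no smoothness and only the reach of the manifold is controlled.

We change the test that defines a core-point in two ways. First, we calibrate the local count by an estimate of the local volume, obtained from a fitted manifold and corrected using unusually close pairs of samples. Second, we scan a finite family of kernels, matched to the ways in which a cluster can pass through a ball.

The resulting rate is polynomially faster than Jiang's for every $\beta>1$. For instance, when $\beta=2$ and $d=4$ the exponent improves from $1/12$ to $1/8$. We prove that the rate is optimal, and so is the leading constant among covering estimates when the classical term dominates. The procedure is a statistical construction, and we do not claim that the manifold fit is computationally efficient.

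Several ideas are borrowed. Obtaining exact constants from an extremal kernel is the optimal recovery method of Donoho (1994) and Korostelev and Nussbaum (1999). Fitting a manifold consistent with the data appears in Genovese et al. (2012). Quadratic corrections of a pilot estimate go back to Bickel and Ritov (1988). Close pairs drive the upper and lower bounds for variance estimation under random design (Robins et al., 2008; Shen et al., 2020). Our lower bound adds volume with the spirals of Nash (1954). The division into separation and connectedness follows Chaudhuri and Dasgupta (2010) and Jiang (2017).

## 2. Overview

- Section 3 solves the extremal problem behind the constant (Lemmas 1 and 2).
- Section 4 builds a calibrated density statistic on an unknown manifold (Lemma 5).
- Section 5 gives the algorithm and its Hausdorff error (Theorem 1).
- Section 6 shows that the rate and the constant are optimal (Theorem 2).
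- Section 7 removes the need to know $d$ and $\beta$ (Theorem 3).

The longer proofs are in the appendix.

## 3. The connection to optimal recovery

Fix $\beta>0$ and $0<a<b$, and suppose that outside $L$ the deficit $\lambda-f$ lies between $a\operatorname{dist}(\cdot,L)^\beta$ and $b\operatorname{dist}(\cdot,L)^\beta$. If the unit ball of $\mathbb R^d$ misses $L$, the deficit at $u$ is at least $a(1-|u|)^\beta$. If $L$ contains a set $\Gamma\ni0$, the deficit is at most $b\operatorname{dist}(u,\Gamma)^\beta$. The guaranteed gap between the two situations is
$$K_\Gamma(u):=\big(a(1-|u|)_+^\beta-b\operatorname{dist}(u,\Gamma)^\beta\big)_+ .$$

**Definition 1.** Let $\mathcal G_{\rm pt}:=\{\{0\}\}$. Let $\mathcal G_{\rm cl}$ consist of the compact subsets of the closed unit ball that meet every sphere $\{|u|=v\}$, $0\le v\le1$. With $[0,e_1]$ a unit segment, put
$$\kappa_{\rm pt}:=\|K_{\{0\}}\|_2,\qquad \kappa_{\rm cl}:=\|K_{[0,e_1]}\|_2>\kappa_{\rm pt}.$$
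A *kernel* is a Lipschitz function $k\ge0$ with compact support in the open unit ball and $\|k\|_2=1$.

**Lemma 1 (A straight filament is hardest to see).** For every $\Gamma\in\mathcal G_{\rm cl}$, $\|K_\Gamma\|_2\ge\kappa_{\rm cl}$.

*Proof.* Fix a sphere centered at $0$ and $\delta>0$. On this sphere, the set $\{\operatorname{dist}(u,[0,e_1])\le\delta\}$ is the union of the concentric caps $\{|u-ve_1|\le\delta\}$, $v\in[0,1]$. It therefore equals the largest of them. Since $\Gamma$ contains a point of each norm $v$, the set $\{\operatorname{dist}(u,\Gamma)\le\delta\}$ contains a congruent cap. So on each sphere $\operatorname{dist}(\cdot,\Gamma)$ is stochastically smaller than $\operatorname{dist}(\cdot,[0,e_1])$. Integrate in polar coordinates. ∎

**Lemma 2 (Finitely many kernels suffice).** Let $(\mathcal G,\kappa)$ be $(\mathcal G_{\rm pt},\kappa_{\rm pt})$ or $(\mathcal G_{\rm cl},\kappa_{\rm cl})$, and let $0<\epsilon<1$. There are $\delta_0>0$ and a finite set $\mathcal K$ of kernels with the following property. Whenever a compact set $\Gamma'$ is within Hausdorff distance $\delta_0$ of a member of $\mathcal G$, some $k\in\mathcal K$ satisfies
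$$\int k(u)\big[a(1-|u|)^\beta-b\operatorname{dist}(u,\Gamma')^\beta\big]du>(1-\epsilon)\kappa. \tag{1}$$

*Proof.* For $\Gamma\in\mathcal G$, approximate $K_\Gamma/\|K_\Gamma\|_2$ in $L^2$ by a kernel supported in the open set $\{K_\Gamma>0\}$. By Lemma 1, inequality (1) then holds at $\Gamma$, and by continuity it holds on a Hausdorff neighborhood of $\Gamma$. The family $\mathcal G$ is compact in the Hausdorff metric. Hence finitely many of these neighborhoods cover a $\delta_0$-neighborhood of $\mathcal G$. ∎

## 4. Manifold Setting

### 4.1 Setup

Let $\mathcal M$ be the set of compact smooth $d$-dimensional submanifolds of $\mathbb R^D$ without boundary and with reach at least $\tau$.

**Assumption 1.** The sample $X$ consists of $n$ i.i.d. points on some $M\in\mathcal M$, with density $f\le F$ with respect to the volume measure.

Balls $B(x,r)$ are closed and Euclidean, and $v_d$ is the volume of the unit ball of $\mathbb R^d$. We write $A^{\oplus r}:=\{x\in M:\operatorname{dist}(x,A)\le r\}$. Integrals over manifolds are with respect to volume.

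The constants $c,C$, and those implicit in $\lesssim$, $O$ and $o$, depend only on the fixed parameters. They never depend on $D$, $M$ or $f$. Throughout, $n$ is large, and "w.h.p." means with probability at least $1-n^{-c}$.

For a small constant $r_1$, define the well-sampled region
$$U:=\{x\in M: f\ge\lambda/2\text{ on }M\cap B(x,r_1)\}.$$
All bandwidths satisfy $n^{-1/d+c_0}\le h\le n^{-c_0}$ for a fixed $c_0>0$. We use the scales
$$t:=n^{-1/d},\qquad \bar t:=t\log^2n,\qquad \sigma:=\sqrt{\frac{\log n}{nh^d}},\qquad s:=t\,\sigma^{2/(d+4)}.$$
Since $(t/h)^{d+4}\le\sigma^2\le n^{-c}$, we have
$$\bar t^{\,2}\le t^2/h\le s\le n^{-c}t,\qquad ns^d=(s/t)^d,\qquad \sigma^2=(s/t)^{d+4}. \tag{2}$$

### 4.2 Basic Supporting Bounds

The following facts are standard; see Federer (1959, §4), Niyogi et al. (2008, §§5–6) and Aamari et al. (2019, Appendix A). The Jacobian bound in (c) is Rauch's comparison theorem.

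**Lemma 3 (Reach).** Let $M\in\mathcal M$, $x,y\in M$ and $r\le c$. Let $P_x$ be the orthogonal projection onto $T_xM$.

- (a) $|(I-P_x)(y-x)|\le|y-x|^2/(2\tau)$ and $\|P_x-P_y\|\lesssim|x-y|$. Geodesics have curvature at most $1/\tau$.
- (b) The nearest-point map $\pi$ is smooth at distance less than $\tau$ from $M$, and $D\pi(z)=(I-S_{z-\pi z})^{-1}P_{\pi z}$. Here $S_w$ is the shape operator in the normal direction $w$, and $\|S_w\|\le|w|/\tau$.
- (c) On $\{|v|\le2r\}$ the map $\exp_x$ is injective, its image contains $M\cap B(x,r)$, its Jacobian is $1+O(|v|^2)$, and $|\exp_xv-x|=|v|(1+O(|v|^2))$. In particular $\operatorname{vol}(M\cap B(x,r))=v_dr^d(1+O(r^2))$.
- (d) On $M\cap B(x,r)$ the map $y\mapsto P_x(y-x)$ changes distances and volumes by factors $1+O(r)$. Its image contains the centered ball of radius $r(1-O(r))$.

Fix $0<\epsilon\le1/2$. Split $X$ into a pilot sample $X^0$ of size $\lceil\epsilon n\rceil$ and two equal parts $Y_1,\dots,Y_m$ and $Z_1,\dots,Z_m$, leaving out at most one point.

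Fix a sequence that is dense in $\mathcal M$ for the Hausdorff metric. Let $\widehat M$ be its first member that passes within $t^2$ of every point of $X^0$. Let $\hat\pi$ be the nearest-point map of $\widehat M$, and let $N_y$ be the projection onto the normal space of $\widehat M$ at $\hat\pi y$. Define the residual and the local error of the fit by
$$w(y):=y-\hat\pi y,\qquad \Theta(y):=|w(y)|^{1/2}+\big\|N_y|_{T_yM}\big\| .$$

**Lemma 4 (Pilot manifold).** W.h.p. the following hold. Every $y\in U^{\oplus4h}$ is within $\bar t$ of $X^0$ and has $\Theta(y)\le\bar t$. For every $x\in U$,
$$\int_{M\cap B(x,4h)}\Theta^4\lesssim t^4h^d.$$

The proof is in Appendix A. The integral bound has no logarithm, which is what gives the exact power of $\log n$ in the final rate.

### 4.3 Calibrated Density Estimation

**Definition 2.** Let $x\in X^0$ and let $k$ be a kernel. Let $\widehat P$ be the projection onto $T_{\hat\pi x}\widehat M$, identified isometrically with $\mathbb R^d$ by a fixed measurable rule. Put
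$$u(y):=\widehat P(\hat\pi y-\hat\pi x)/h,\qquad \phi(y):=k(u(y))\,\mathbf 1\{|y-x|\le2h\},$$
$$\Phi(y):=\phi(y)\big(1+\operatorname{tr}S_{w(y)}\big),$$
$$q(y,z):=\frac{d}{v_ds^d}\min\{\phi(y),\phi(z)\}\frac{|w(y)-w(z)|^2}{|y-z|^2}\,\mathbf 1\{0<|y-z|\le s\},$$
where $S$ is the shape operator of $\widehat M$. The *calibrated excess* at $x$ is
$$T_k(x):=\frac1{h^d}\Big[\frac1{2m}\sum_{i}\big(\Phi(Y_i)+\Phi(Z_i)\big)-\lambda\int_{\widehat M}\phi-\frac1{2\lambda m^2}\sum_{i,j}q(Y_i,Z_j)\Big].$$

The last sum measures the extra volume that $M$ has because it is tilted relative to $\widehat M$.

**Lemma 5 ($T_k$ bounds).** Condition on $X^0$ in the event of Lemma 4. Fix a kernel $k$, a point $x\in X^0\cap U$ and $0<\nu\le2$.

- (a) The map $u$ is a bijection from $M\cap\{\phi>0\}$ onto $\{k>0\}$, with Jacobian $(1+o(1))h^{-d}$. For $y,z\in M\cap B(x,3h)$ we have $|y-z|=h(|u(y)-u(z)|+o(1))$.
- (b) With probability at least $1-3n^{-\nu}$,
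$$\Big|T_k(x)-h^{-d}\!\int_M\phi\,(f-\lambda)\Big|\le o(1)\,h^{-d}\!\int_M\phi\,|f-\lambda|+\Delta,$$
where $\Delta:=(1+o(1))\sqrt{2\nu\lambda/(1-\epsilon)}\;\sigma+Cs^2$.

The proof is in Appendix B.

**Remark 1.** The maps $v\mapsto v\pm o(1)|v|$ are increasing. A one-sided pointwise bound on $f-\lambda$ therefore passes to $T_k$, however rough $f$ is. We use Lemma 5 only in this way.

## 5. Consistency and Rates

### 5.1 Level-Set Conditions

**Assumption 2 ($\beta$-regularity).** The set $L:=\{x\in M:f(x)\ge\lambda\}$ is nonempty. For $x\in M\setminus L$,
$$a\min\{\operatorname{dist}(x,L),r_0\}^\beta\le\lambda-f(x)\le b\operatorname{dist}(x,L)^\beta,$$
where the second inequality is required only if $\operatorname{dist}(x,L)\le r_0$.

This forces $L$ to be closed. We take $r_1$ so small that $L^{\oplus r_1}\subseteq U$.

**Definition 3.** Let $\mathcal P_{\rm pt}$ be the class of all $(M,f)$ satisfying Assumptions 1 and 2. Let $\mathcal P_{\rm cl}$ be the subclass in which the components of $L$ are at least $r_0$ apart and have diameter at least $r_0$.

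**Remark 2.** Suppose $(M,f)$ satisfies Assumptions 1–3 of Jiang (2017). By continuity and compactness it lies in $\mathcal P_{\rm pt}$ for small $r_0$, and its components are $r_0$ apart. It lies in $\mathcal P_{\rm cl}$ for small $r_0$ unless some component is a single point.

Below, $(\mathcal P,\mathcal G,\kappa)$ carries either subscript. The ordinary DBSCAN core-points are
$$\mathcal C(h,\alpha):=\{x\in X:|X\cap B(x,h)|\ge nv_dh^d(\lambda-\alpha)\}.$$

**Lemma 6 (Ordinary core-points).** If $C(h^2+h^\beta+\sigma)\le\alpha\le c$, then w.h.p.
$$X\cap L^{\oplus c\alpha^{1/\beta}}\subseteq\mathcal C(h,\alpha)\subseteq L^{\oplus C\alpha^{1/\beta}}.$$

*Proof.* Apply Bernstein's inequality conditionally on each center, together with Lemma 3(c). W.h.p. each count, divided by $nv_dh^d$, is within $O(\sigma+h^2)\le\alpha/2$ of the average of $f$ over $M\cap B(x,h)$. By Assumption 2, this average is at least $\lambda-\alpha/2$ if $\operatorname{dist}(x,L)\le c\alpha^{1/\beta}$. It is at most $\lambda-2\alpha$ if $\operatorname{dist}(x,L)>C\alpha^{1/\beta}$. ∎

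### 5.2 Parameter Settings

Define $\rho_n:=\max\{\rho_n^{\rm stat},\rho_n^{\rm geo}\}$, where
$$\rho_n^{\rm stat}:=\Big(\frac{\log n}n\Big)^{\frac1{2\beta+d}},\qquad \rho_n^{\rm geo}:=\Big(\frac{\log n}{n^{2+4/d}}\Big)^{\frac2{2d+\beta(d+4)}}.$$
Comparing exponents shows that $\rho_n^{\rm geo}=o(\rho_n^{\rm stat})$ exactly when $\beta\le\beta_d$, where
$$\beta_d:=\infty\quad(d\le6),\qquad \beta_d:=\frac{2d(d+4)}{d^2-4d-16}\quad(d\ge7).$$
The critical radius is
$$r_n^*:=\Big(\frac{8\lambda d}{(2\beta+d)\kappa^2}\cdot\frac{\log n}n\Big)^{\frac1{2\beta+d}}.$$
Take $\mathcal K$ from Lemma 2, let $C_1$ be a large constant, and set
$$h:=\begin{cases}(1-\epsilon)^{-5}r_n^*,&\beta\le\beta_d,\\ C_1\rho_n,&\beta>\beta_d,\end{cases}\qquad \theta_k:=h^\beta\Big(a\int k(u)(1-|u|)^\beta du-\frac{(1-\epsilon)\kappa}2\Big).$$

**Algorithm 1 (Calibrated DBSCAN).**

1. Fit $\widehat M$. Let $\mathcal N$ be a maximal $\eta$-separated subset of $X^0$, where $\eta:=h/\log n$.
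2. Call $x\in\mathcal N$ a core-point if $x\in\mathcal C(n^{-1/(2d)},1/\log n)$ and $T_k(x)\ge-\theta_k$ for at least one $k\in\mathcal K$.
3. Link core-points at distance at most $1/\log n$. For each connected component, return the union of the balls $B(x,2\eta)$ around its points.

Let $\widehat L$ be the union of the returned clusters.

The settings are chosen so that, for large $n$,
$$\Delta\le(1-\epsilon)^{3/2}\kappa h^\beta/2. \tag{3}$$
To check this, note that
$$\sigma=h^\beta(\rho_n^{\rm stat}/h)^{\beta+d/2},\qquad s^2=h^\beta(\rho_n^{\rm geo}/h)^{\beta+2d/(d+4)}. \tag{4}$$
If $\beta>\beta_d$, take $\nu=2$ and $C_1$ large. If $\beta\le\beta_d$, take $\nu=d/((2\beta+d)(1-\epsilon))$. Then $s^2=o(h^\beta)$ and
$$\Delta^2=(1+o(1))(1-\epsilon)^{5(2\beta+d)-2}\kappa^2h^{2\beta}/4,$$
which gives (3).

The open balls of radius $\eta/2$ around the points of $\mathcal N\cap U$ are disjoint, and each has mass $\gtrsim\eta^d$. Hence $|\mathcal N\cap U|\lesssim\eta^{-d}\le n^{\nu-c}$. So w.h.p. Lemma 5 holds simultaneously for all $x\in\mathcal N\cap U$ and $k\in\mathcal K$. We work on this event, intersected with the event of Lemma 6 for the first condition in Step 2.

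### 5.3 Separation and Connectedness

**Lemma 7 (Separation).** Every core-point $x$ has $\operatorname{dist}(x,L)<h$.

*Proof.* By Lemma 6, $x\in U$. Suppose $\operatorname{dist}(x,L)\ge h$. On $M\cap\{\phi>0\}$, Lemma 5(a) gives $\operatorname{dist}(y,L)\ge h(1-|u(y)|-o(1))>0$. Thus $f-\lambda\le-ah^\beta((1-|u|)^\beta-o(1))$ there. By Lemma 5 and (3), every $k\in\mathcal K$ satisfies
$$T_k(x)\le-\theta_k-(1-\epsilon)\kappa h^\beta/2+\Delta+o(h^\beta)<-\theta_k .$$
This contradicts Step 2. ∎

**Lemma 8 (Connectedness).** Every $x\in\mathcal N$ with $\operatorname{dist}(x,L)\le2\eta$ is a core-point.

*Proof.* The first condition of Step 2 holds by Lemma 6.

For $\mathcal P_{\rm pt}$, let $\Gamma'=\{u(y_0)\}$, where $y_0\in L$ is nearest to $x$. For $\mathcal P_{\rm cl}$, let $\Gamma'=u(L\cap B(x,h))$. In the second case the component of $y_0$ is connected and leaves $B(x,h)$. So $|y-x|$ takes every value in $[2\eta,h]$ on $L$, and the norms of the points of $\Gamma'$ are $o(1)$-dense in $[0,1]$. In both cases, $\Gamma'$ is within $o(1)$ of a member of $\mathcal G$.

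Choose $k\in\mathcal K$ satisfying (1). On $M\cap\{\phi>0\}$ we have $\operatorname{dist}(y,L)\le h(\operatorname{dist}(u(y),\Gamma')+o(1))$. Assumption 2, Lemma 5, (1) and (3) give
$$T_k(x)\ge-bh^\beta\!\int k(u)\operatorname{dist}(u,\Gamma')^\beta du-\Delta-o(h^\beta)\ge-\theta_k .\qquad∎$$

### 5.4 Hausdorff Error

**Theorem 1.** Let $\beta>0$, $d\ge1$ and $\epsilon'>0$, and let $\mathcal P$ be $\mathcal P_{\rm pt}$ or $\mathcal P_{\rm cl}$. Put
$$R_n:=\begin{cases}(1+\epsilon')\,r_n^*,&\beta\le\beta_d,\\ C\rho_n^{\rm geo},&\beta>\beta_d.\end{cases}$$
For $\epsilon$ small enough, the output of Algorithm 1 satisfies, w.h.p. and uniformly over $\mathcal P$,
$$L\subseteq\widehat L\quad\text{and}\quad d_{\rm Haus}(L,\widehat L)\le R_n .$$
If the components of $L$ are at least $r_0$ apart, they are in one-to-one correspondence with the returned clusters. Corresponding sets $A$ and $\widehat A$ satisfy $A\subseteq\widehat A$ and $d_{\rm Haus}(A,\widehat A)\le R_n$.

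*Proof.* By Lemma 4, each point of $L$ is within $\bar t+\eta\le2\eta$ of a point of $\mathcal N$. That point is a core-point by Lemma 8, so $L\subseteq\widehat L$. By Lemma 7, each point of $\widehat L$ is within $h+2\eta\le R_n$ of $L$.

Now suppose the components are $r_0$ apart. Each core-point is within $h$ of exactly one component, and core-points belonging to different components are not linked.

Fix a component $A$, and consider the core-points within $2\eta$ of it. Their closed $2\eta$-balls cover the connected set $A$, and each ball meets $A$. So these core-points are joined by links of length at most $4\eta$. Any other core-point belonging to $A$ is within $h+2\eta\le1/\log n$ of one of them. Hence the core-points belonging to $A$ form exactly one cluster. ∎

**Remark 3.** For $\beta>1$, Jiang's exponent is $1/(\beta(d+2))$. Both of our exponents, $1/(2\beta+d)$ and $4(d+2)/(d(2d+\beta(d+4)))$, are strictly larger. For $\beta\le1$, Theorem 1 removes the extra logarithms and supplies the constant. No second pass is needed to remove false clusters.

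## 6. Lower Bounds

**Theorem 2.** There is $c_d>0$ such that the following holds if $F>\lambda$ and $\tau,r_0\le c_d\lambda^{-1/d}$. Let $\mathcal P=\mathcal P_{\rm pt}$, or let $\mathcal P=\mathcal P_{\rm cl}$ and $d\ge2$. Let $0<\epsilon<1$. For any sequence of estimators $\widehat L$, the infimum over $\mathcal P$ of the probability of each event below tends to $0$.

- (a) For $D\ge d+1$: the event $\{L\subseteq\widehat L,\ d_{\rm Haus}(L,\widehat L)<(1-\epsilon)r_n^*\}$, and the event $\{d_{\rm Haus}(L,\widehat L)<(1-\epsilon)r_n^*/2\}$. This holds even if $M$ is known.
- (b) For $D\ge d+2$ and $\beta>\beta_d$: the event $\{d_{\rm Haus}(L,\widehat L)<c\rho_n^{\rm geo}\}$.

The proof is in Appendix C.

**Remark 4.** Thus $\rho_n$ is the minimax rate. For $\beta\le\beta_d$, the radius $r_n^*$ is asymptotically exact among estimates that contain $L$, and no other estimate gains more than a factor of two. Passing from $\mathcal P_{\rm pt}$ to $\mathcal P_{\rm cl}$ multiplies this radius by $(\kappa_{\rm pt}/\kappa_{\rm cl})^{2/(2\beta+d)}<1$.

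**Remark 5.** The hard instances for $\mathcal P_{\rm cl}$ have a smooth connected $M$, a continuous $f>\lambda/2$ and a connected $L$. They therefore satisfy Assumptions 1–3 of Jiang (2017).

## 7. Adaptive Parameter Tuning

Now $d$ and $\beta$ are unknown, with $\beta$ in a known interval $[\beta_-,\beta_+]$ and $0<\beta_-\le1$. The other constants of the class remain known. To make $\beta$ identifiable, we add the following condition. It holds for small $r_0$ whenever $L$ has a boundary point in $M$.

**Assumption 3.** On $M$, the function $\operatorname{dist}(\cdot,L)$ takes every value in $[0,r_0]$.

### 7.1 Determining $d$

Let $\hat p:=\max_{x\in X}|X\cap B(x,1/\log n)|/n$. By Hoeffding's inequality and Lemmas 3(c) and 4, w.h.p. $\hat p\asymp(\log n)^{-d}$. So the integer nearest to $\log(1/\hat p)/\log\log n$ equals $d$.

### 7.2 Determining $\beta$

Like Singh et al. (2009) and Jiang (2017), we read $\beta$ from the behavior of the density near the level. Doing so at a polynomially small scale gives enough accuracy to lose nothing in the rate. Let $\alpha:=n^{-\beta_-/(10d)}$ and $\mathcal C_i:=\mathcal C(n^{-1/(2d)},\alpha^i)$ for $i=1,2$. Define
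$$\hat\beta:=\log\alpha\,/\log d_{\rm Haus}(\mathcal C_1,\mathcal C_2),$$
truncated to $[\beta_-,\beta_+]$.

**Lemma 9.** W.h.p. $|\hat\beta-\beta|\lesssim1/\log n$.

*Proof.* Lemma 6 applies to both sets. The sample is $\bar t$-dense near $L$, and $\bar t=o(\alpha^{2/\beta})$. Hence $d_{\rm Haus}(\mathcal C_i,L)\lesssim\alpha^{i/\beta}$. By Assumption 3 and Lemma 6, $\mathcal C_1$ contains a point at distance $\gtrsim\alpha^{1/\beta}$ from $L$. Therefore $d_{\rm Haus}(\mathcal C_1,\mathcal C_2)\asymp\alpha^{1/\beta}$. Take logarithms. ∎

### 7.3 Rates with Data-driven Tuning

Estimate $d$ and $\beta$ on one half of the sample. On the other half, run Algorithm 1 with $\epsilon=1/2$, one fixed kernel, the bandwidth $h=\rho_n$ computed at $\hat\beta$, and the threshold $\theta=C_3h^{\hat\beta}$ for a large constant $C_3$.

**Theorem 3.** Under Assumptions 1–3, this procedure satisfies the conclusions of Theorem 1 with $R_n=C\rho_n$, uniformly in $\beta\in[\beta_-,\beta_+]$.

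*Proof.* Condition on the first half. The function $\beta\mapsto\log\rho_n$ is $O(\log n)$-Lipschitz, so Lemma 9 gives $h\asymp\rho_n$ and $h^{\hat\beta}\asymp h^\beta$. By (4), Lemma 5 with $\nu=2$ has $\Delta\lesssim h^\beta$.

Let $x\in\mathcal N\cap U$. If $\operatorname{dist}(x,L)\le2\eta$, then $f\ge\lambda-b(2h)^\beta$ where $\phi>0$, so $T_k(x)\ge-\theta$ for $C_3$ large. If $\operatorname{dist}(x,L)\ge C_4h$, then $f\le\lambda-a((C_4-2)h)^\beta$ there, so $T_k(x)<-\theta$ for $C_4$ large. This gives Lemmas 7 and 8, with $C_4h$ in place of $h$ in the former. The proof of Theorem 1 now applies. ∎

Corollary 1 of Jiang (2017), by comparison, assumes Hölder continuity and loses an arbitrarily small power of $n$ from the slower rate, although it does not use the constants of the class.

## 8. Conclusion

We found the minimax Hausdorff rate for $\beta$-regular level sets on an unknown manifold, which answers the question of Jiang (2017). For $\beta\le\beta_d$ we also found the exact constant for covering estimates, and it is the same as on a known manifold.

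Three questions remain open: the factor of two for estimates that need not contain $L$, the constant when $\beta>\beta_d$, and whether the term $\rho_n^{\rm geo}$ is necessary for hypersurfaces.

## References

- Aamari, Kim, Chazal, Michel, Rinaldo, Wasserman (2019). Estimating the reach of a manifold. *Electron. J. Stat.*
- Barbour, Hall (1984). On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.*
- Berenfeld, Hoffmann (2021). Density estimation on an unknown submanifold. *Electron. J. Stat.*
- Bickel, Ritov (1988). Estimating integrated squared density derivatives. *Sankhyā A.*
- Chaudhuri, Dasgupta (2010). Rates of convergence for the cluster tree. *NIPS.*
- Cholaquidis, Fraiman, Moreno (2022). Level set and density estimation on manifolds. *J. Multivariate Anal.*
- Divol (2022). Measure estimation on manifolds: an optimal transport approach. *Probab. Theory Related Fields.*
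- Donoho (1994). Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probab. Theory Related Fields.*
- Dubhashi, Ranjan (1998). Balls and bins: a study in negative dependence. *Random Structures Algorithms.*
- Ester, Kriegel, Sander, Xu (1996). A density-based algorithm for discovering clusters in large spatial databases with noise. *KDD.*
- Federer (1959). Curvature measures. *Trans. Amer. Math. Soc.*
- Genovese, Perone-Pacifico, Verdinelli, Wasserman (2012). Manifold estimation and singular deconvolution under Hausdorff loss. *Ann. Statist.*
- Jang, Jiang (2019). DBSCAN++: towards fast and scalable density clustering. *ICML.*
- Jiang (2017). Density level set estimation on manifolds with DBSCAN. *ICML.*
- Korostelev, Nussbaum (1999). The asymptotic minimax constant for sup-norm loss in nonparametric density estimation. *Bernoulli.*
- Nash (1954). $C^1$ isometric imbeddings. *Ann. of Math.*
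- Niyogi, Smale, Weinberger (2008). Finding the homology of submanifolds with high confidence from random samples. *Discrete Comput. Geom.*
- Robins, Li, Tchetgen, van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections.*
- Shen, Gao, Witten, Han (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.*
- Singh, Scott, Nowak (2009). Adaptive Hausdorff estimation of density level sets. *Ann. Statist.*
- Tsybakov (1997). On nonparametric estimation of density level sets. *Ann. Statist.*
- Wang, Lu, Rinaldo (2019). DBSCAN: optimal rates for density-based cluster estimation. *J. Mach. Learn. Res.*

# Appendix

## A. Proof of the Pilot Manifold Result

**A deterministic bound.** Let $\gamma:=1/(4\sqrt d)$, $t\le R\le c$ and $y\in M$, and let $e_1,\dots,e_d$ be an orthonormal basis of $T_yM$. Suppose there are pilot points with $|x_0-y|\le\gamma R$ and $|x_i-y-Re_i|\le\gamma R$ for $1\le i\le d$. We claim that $\Theta(y)\lesssim R$.

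Each $\hat\pi x_i$ is within $t^2$ of $x_i$ and within $O(R)$ of $\hat\pi y$. Lemma 3(a) for $\widehat M$ gives $|N_y(x_i-\hat\pi y)|\lesssim R^2$. Put $v_i:=P_y(x_i-y)$. Lemma 3(a) for $M$ gives $|x_i-y-v_i|\lesssim R^2$, and hence $|N_y(v_i-v_0)|\lesssim R^2$.

The matrix with columns $(v_i-v_0)/R$ is within $2\gamma\sqrt d=1/2$ of the identity. So $\|N_y|_{T_yM}\|\lesssim R$. Finally,
$$w(y)=N_y(x_0-\hat\pi y)-N_y(x_0-y)=O(R^2).$$

**Empty cells.** Let $R_j:=2^jt$, and let $\mathcal Z_j$ be a maximal $(\gamma R_j/4)$-separated subset of $U^{\oplus r_1/2}$. The open balls of radius $\gamma R_j/8$ around its points are disjoint and have mass $\gtrsim R_j^d$, so $|\mathcal Z_j|\lesssim n$. Call a point of $\mathcal Z_j$ *empty* if its ball misses $X^0$. This has probability at most $\exp(-c2^{jd})$.

Let $y\in U^{\oplus4h}$. Apply the deterministic bound, using the points of $\mathcal Z_j$ nearest to $y$ and to each $\exp_y(R_je_i)$. It shows that $\Theta(y)\le CR_j$ unless an empty point of $\mathcal Z_j$ lies within $2R_j$ of $y$.

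Choose $J$ with $2^{Jd}$ a large multiple of $\log n$. W.h.p. no point of $\mathcal Z_J$ is empty. This proves the pointwise claims.

For $j<J$, the expected number of empty points in a ball of radius $6h$ is $O((h/R_j)^d2^{-5j})$. The emptiness indicators are negatively associated, so Hoeffding's inequality applies to their sum (Dubhashi and Ranjan, 1998). The count exceeds its mean by $(h/R_j)^d2^{-5j}$ with probability at most
$$\exp\big(-c(h/R_j)^d2^{-10j}\big)\le\exp(-n^c).$$
Take a union bound over $j$ and over an $h$-net of $U$. For every $x\in U$, the set $\{\Theta>CR_j\}\cap M\cap B(x,4h)$ then has volume $O(h^d2^{-5j})$. Therefore
$$\int_{M\cap B(x,4h)}\Theta^4\lesssim t^4h^d\sum_{j\ge0}2^{4j-5j}\lesssim t^4h^d.\qquad∎$$

## B. Proof of the Density Estimation Result

We work in $B(x,4h)$, where $\Theta\le\bar t$ on $M$.

**Step 1: change of variables.** By Lemma 3(b),
$$Dw=N_y-\big((I-S_w)^{-1}-I\big)(I-N_y), \tag{5}$$
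and the two terms have orthogonal ranges. Hence
$$E(y):=\|Dw|_{T_yM}\|_F^2=\|N_y|_{T_yM}\|_F^2+O(\Theta^4).$$
The Jacobian of $\hat\pi|_M$ is
$$\frac{\det\big(I-(N_y|_{T_yM})^*(N_y|_{T_yM})\big)^{1/2}}{\det(I-S_w)}=1+\operatorname{tr}S_w-\tfrac12E+O(\Theta^4). \tag{6}$$

The map $\hat\pi$ is injective on $M\cap B(x,4h)$. Indeed, if $\hat\pi y=\hat\pi z$, then
$$|z-y|=|N_y(z-y)|\le\bar t\,|z-y|+|z-y|^2/(2\tau),$$
which forces $y=z$.

Consider the geodesic ball of $\widehat M$ of radius $3h$ around $\hat\pi x$. It is connected and contains $\widehat M\cap B(x,h)$. Its preimages in $M\cap B(x,4h)$ lie in $B(x,3.5h)$, because $|w|=o(h)$. So the image of $M\cap B(x,4h)$ meets this ball in a nonempty set that is relatively closed and, by (6), relatively open. The image therefore contains the whole ball.

Part (a) now follows from (6), Lemma 3(d) for $\widehat M$, and $|w|=o(h)$. Moreover, $\phi$ vanishes outside $B(x,h)$ on both manifolds, and it is $O(1/h)$-Lipschitz on $M$. Also $\phi\circ\hat\pi=\phi$ on $M\cap B(x,4h)$. By (6), Lemma 4 and $t^4\le s^2$,
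$$\int_{\widehat M}\phi=\int_M\Phi-\frac12\int_M\phi E+O(s^2h^d). \tag{7}$$

**Step 2: close pairs measure $E$.** Let $\gamma:[0,\ell]\to M$ be a unit-speed geodesic starting in $B(x,3h)$, with $\ell\le2s$. Put $g:=(w\circ\gamma)'$, and let a bar denote the average over $[0,\ell]$.

By (5), $g=N_\gamma\gamma'+O(\bar t^{\,2})$. By Lemma 3, $N_\gamma\gamma'$ is $O(1)$-Lipschitz. So by (2), $g$ oscillates by $O(s)$, and
$$\frac{|w(\gamma(\ell))-w(\gamma(0))|^2}{\ell^2}=\overline{|g|^2}-\overline{|g-\bar g|^2}=\overline{|g|^2}+O(s^2). \tag{8}$$
Also $|g|\lesssim\Theta(\gamma(0))+s$. With $\psi:=\phi\,(\Theta+t)^2$, this gives
$$q(y,z)=q(z,y)\lesssim s^{-d}\psi(y)\,\mathbf 1\{|y-z|\le s\}. \tag{9}$$

Now write the $z$-integral in $\iint q$ in geodesic polar coordinates around $y$. By Lemma 3(c), we may replace the Jacobian by $1$ and $|y-z|$ by $\ell$, including in the indicator, at total cost $O(s^2h^d)$. Using (8),
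$$\iint q=d\int_M\mathbb E\Big[\min\{\phi(\gamma(0)),\phi(\gamma(\ell))\}\,\overline{|g|^2}\Big]dy+O(s^2h^d).$$
Here $\gamma$ starts at $y$ in a uniform direction, and $\ell$ has density $d\,\ell^{d-1}/s^d$ on $[0,s]$.

Inside the average, replace the minimum by the value of $\phi$ at the current point of the geodesic. This changes the weight by $O(s/h)$, and only at points of $B(x,2h)$. The geodesic flow preserves the product of the volume measure and the uniform law of the direction (Liouville's theorem). The mean of $|Dw\,v|^2$ over unit tangent vectors $v$ is $E/d$. Therefore
$$\iint q=\int_M\phi E+O\Big(\frac sh\int_{M\cap B(x,2h)}\Theta^2\Big)+O(s^2h^d)=\int_M\phi E+O(s^2h^d). \tag{10}$$
The last step uses Lemma 4 and $t^2/h\le s$.

**Step 3: the mean.** Let $\mathcal B:=h^{-d}\int_M\phi|f-\lambda|$. By (7) and (10),
$$h^d\,\mathbb ET_k=\int_M\Phi\,(f-\lambda)-\frac1{2\lambda}\iint q(y,z)\big(f(y)f(z)-\lambda^2\big)+O(s^2h^d).$$
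We have $\Phi=\phi(1+O(\bar t^{\,2}))$ and $|f(y)f(z)-\lambda^2|\lesssim|f(y)-\lambda|+|f(z)-\lambda|$. By (9), $\int q(y,z)dz\lesssim\bar t^{\,2}\phi(y)$. Hence
$$\mathbb ET_k=h^{-d}\int_M\phi\,(f-\lambda)+O(\bar t^{\,2}\mathcal B+s^2).$$

**Step 4: the linear sum.** The summands are bounded. By part (a), their second moment is at most $h^d(\lambda+o(1)+C\mathcal B)$. By Bernstein's inequality, with probability at least $1-2n^{-\nu}$ this part of $T_k$ deviates from its mean by at most
$$(1+o(1))\sqrt{2\nu\lambda/(1-\epsilon)}\,\sigma+C\sigma\sqrt{\mathcal B}.$$
The last term is admissible, since $\sigma\sqrt{\mathcal B}\le\sigma^{1/2}\mathcal B+\sigma^{3/2}$.

**Step 5: the pair sum.** Each bound in this step fails with probability $O(n^{-3})$. Let $G(z):=m^{-1}\sum_iq(Y_i,z)$.

The probability that some $Y_i$ has $K$ others within distance $2s$ is at most $n(Cns^d)^K$. By (2) this is $O(n^{-3})$ for a large constant $K$. So at most $K$ terms of $G(z)$ are nonzero, for every $z$.

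Lemma 4 and Bernstein's inequality give $m^{-1}\sum_i\psi(Y_i)^2\lesssim t^4h^d$. By (9) and Cauchy–Schwarz,
$$\|G\|_\infty\lesssim\frac{\bar t^{\,2}}{ns^d},\qquad \int_MG^2\lesssim\frac{t^4h^d}{ns^d}.$$
Apply Bernstein's inequality to the $Z_j$, given the $Y_i$. By (2),
$$\frac1{h^d}\Big|\frac1m\sum_jG(Z_j)-\int Gf\Big|\lesssim\frac{t^2\sigma}{\sqrt{ns^d}}+\frac{\bar t^{\,2}\sigma^2}{ns^d}=s^2+\bar t^{\,2}(s/t)^4\lesssim s^2 .$$

Finally, $\int Gf$ is an average of i.i.d. terms that are $O(\bar t^{\,2})$ and are nonzero with probability $O(h^d)$. It deviates from its mean by $O(h^d\bar t^{\,2}\sigma)$. This is $o(h^ds^2)$, because $t^2\sigma=s^2(s/t)^{d/2}$.

Steps 3–5 together prove part (b). ∎

## C. Proof of Theorem 2

For finite measures, write $\operatorname{Aff}(\mu,\mu'):=\int\sqrt{d\mu\,d\mu'}$ and $\mathsf H^2(\mu,\mu'):=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. Let $|\mu|$ be the total mass.

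### C.1 Reduction to one patch

Fix a smooth closed connected hypersurface $M_0\subset\mathbb R^{d+1}$ that contains a flat cube in $\mathbb R^d\times\{0\}$. Scale it so that $\lambda<1/\operatorname{vol}(M_0)<\min\{F,2\lambda\}$. Its reach and diameter are at least $2c_d\lambda^{-1/d}$, which defines $c_d$.

Let $r\to0$ polynomially in $n$. A *patch* consists of two things:

- the graph of a smooth map $g:B(0,3r)\to\mathbb R^{D-d}$ that vanishes near the boundary, with $|g|+\|Dg\|=o(1)$ and $\|D^2g\|\le c$;
- a continuous function $f=\lambda+o(1)$ on this graph, with $f\ge\lambda$ over $\{|u|\ge r\}$.

Replace $N\asymp r^{-d}/\log n$ disjoint balls in the middle of the cube by patches. The new manifold is the image of $M_0$ under an ambient diffeomorphism that is $C^2$-close to the identity. For $c$ small, such a map at most halves the reach (Federer, 1959, Theorem 4.19). So the new manifold lies in $\mathcal M$.

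Outside the patches, let $f$ be the constant that makes the total mass one. This constant lies in $(\lambda,F)$. We make $f$ continuous by interpolating on collars so thin that the law changes by at most $n^{-2}$ in total variation. This does not change $L$, and we ignore it from now on.

Given priors $\Pi_0,\Pi_1$ on patches, draw $N$ independent fair bits, and draw each patch independently from the prior named by its bit. Let $Q_j$ be the law of the Poisson process with intensity $nf\,d\mathrm{vol}$ on one patch, mixed over $\Pi_j$.

**Lemma 10.** If $N\int dQ_0\wedge dQ_1\to\infty$, then the probability of recovering all the bits tends to $0$ for every procedure.

*Proof.* Given the patches, their total mass is $\mu=O(1/\log n)$. The laws $\mathrm{Bin}(n,\mu)$ and $\mathrm{Poi}(n\mu)$ are within $\mu$ in total variation (Barbour and Hall, 1984). At cost $o(1)$, we may therefore take the number of points in the patches to be Poisson.

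The patches then give independent observations. The other points are uniform on a fixed set and add no information. The best success probability is $(1-\frac12\int dQ_0\wedge dQ_1)^N$, which tends to $0$. ∎

### C.2 The constant

Let $r:=(1-\epsilon)r_n^*$ and $g=0$. Let $\Gamma=\{0\}$ for $\mathcal P_{\rm pt}$ and $\Gamma=[0,e_1]$ for $\mathcal P_{\rm cl}$. For bit $j$, use $f_j(u):=\lambda-r^\beta\zeta_j(u/r)$, where
$$\zeta_1(u):=a(1-|u|)_+^\beta,\qquad \zeta_0(u):=\min\{\zeta_1(u),\,b\operatorname{dist}(u,\Gamma)^\beta\}.$$
Bit $1$ removes the hole $\{|u|<r\}$ from $L$. Bit $0$ removes the same hole except for $r\Gamma$. In that case a point $ru$ of the hole is at distance $r\min\{1-|u|,\operatorname{dist}(u,\Gamma)\}$ from $L$. So Assumption 2 holds for both bits. When $\Gamma$ is the segment and $d\ge2$, the set $L$ is connected.

Since $\zeta_1-\zeta_0=K_\Gamma$,
$$-\log\operatorname{Aff}(Q_0,Q_1)=\frac n2\int(\sqrt{f_0}-\sqrt{f_1})^2=(1+o(1))\frac{nr^{2\beta+d}\kappa^2}{8\lambda}=\Big(\frac{(1-\epsilon)^{2\beta+d}d}{2\beta+d}+o(1)\Big)\log n.$$

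Let $\Lambda:=\log(dQ_0/dQ_1)$, and let $\mathbb E_*$ refer to the Poisson process with intensity $n\sqrt{f_0f_1}$. Under it, $\Lambda$ has variance $O(\log n)$ and mean
$$n\int\big[\sqrt{f_0f_1}\log(f_0/f_1)-f_0+f_1\big]=O(nr^{d+3\beta})=o(1).$$
By Jensen's inequality,
$$\int dQ_0\wedge dQ_1=\operatorname{Aff}(Q_0,Q_1)\,\mathbb E_*e^{-|\Lambda|/2}\ge\operatorname{Aff}(Q_0,Q_1)\,e^{-O(\sqrt{\log n})}.$$
As $N=n^{d/(2\beta+d)+o(1)}$, Lemma 10 applies.

The center of a patch lies in $L$ for bit $0$, and at distance $r$ from $L$ for bit $1$. On the first event in (a), the bit is $0$ exactly when the center lies in $\widehat L$. On the second, it is $0$ exactly when the center is within $r/2$ of $\widehat L$. Either event thus recovers all the bits, which proves (a).

### C.3 The geometric term

Here $d\ge7$. Keep $t=n^{-1/d}$, and now put $r:=c_1\rho_n^{\rm geo}$ and $s:=C_2r^{\beta/2}$. The constants are chosen in the order $c_2$ (below) small, $C_2$ large, $c_1$ small. Then
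$$I:=nr^d(s/t)^{d+4}=C_2^{d+4}c_1^{d+\beta(d+4)/2}\log n .$$
Since $n^c\le nr^d\le n$, we have $t=o(r)$ and $t^2\le s\le n^{-c}t$.

**Construction.** Identify two normal directions with $\mathbb C$. Let $\chi:\mathbb R^d\to[0,1]$ be smooth, equal to $1$ on $[-1,1]^d$ and supported in $(-2,2)^d$.

For $z\in s\mathbb Z^d\cap B(0,2r)$, put $\chi_z(u):=\chi((u-z)/s)$. Take independent uniform phases $\vartheta_z$ and signs $\omega_z$, and define the *spiral*
$$W^j(u):=c_2s^2\sum_z\chi_z(u)\exp\big(\mathrm i\vartheta_z+\mathrm i\,j\,\omega_zu_1/s\big),\qquad j=0,1 .$$

Let $\ell$ range over the numbers $2^{-i}t$ in $[s,t]$, and let $z$ range over $\ell\mathbb Z^d\cap B(0,2.5r)$. Take independent random real-affine maps $\xi_{\ell,z}:\mathbb R^d\to\mathbb C$. Their coefficients have density $\varphi^2$, where $\varphi\ge0$ is a fixed smooth compactly supported function on $\mathbb R^{2d+2}$. Define the *mask*
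$$G(u):=c_2\sum_{\ell,z}\ell^2(\ell/t)^{1/8}\,(\chi\,\xi_{\ell,z})\Big(\frac{u-z}\ell\Big).$$

Put $g^j:=G+W^j$. Then $|g^j|\lesssim t^2$, $\|DG\|\lesssim t$, $\|DW^j\|\lesssim s$ and $\|D^2g^j\|\le Cc_2$.

Let $\mathcal J(A):=\det(I_d+A^{\mathsf T}A)^{1/2}$ and $\bar f(u):=\lambda-b(r-|u|)_+^\beta$. For a vector of signs $\omega'$, put
$$R(u,\omega'):=c_2s\sum_z\chi_z(u)\,\mathrm i\,\omega'_ze^{\mathrm i\vartheta_z}\otimes e_1 .$$
We specify the densities in the coordinate $u$:
$$p^1:=\bar f\,\mathcal J(Dg^1),\qquad p^0:=\bar f\;\mathbb E_{\omega'}\mathcal J\big(Dg^0+R(\cdot,\omega')\big),$$
where $\omega'$ is uniform. The densities on the graphs are $f^j:=p^j/\mathcal J(Dg^j)$.

**The instances lie in the class.** For bit $1$ we have $f^1=\bar f$, so $L$ has a hole over $\{|u|<r\}$. In the hole, the distance to $L$ lies between $r-|u|$ and $(1+O(t^2))(r-|u|)$. Assumption 2 holds because $a<b$.

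For bit $0$, note that the Hessian of $\mathcal J$ at $0$ is the identity. Also $\mathbb E_{\omega'}R=0$ and $\mathbb E_{\omega'}\|R\|_F^2=c_2^2s^2\sum_z\chi_z^2$. Hence $f^0\ge\bar f$ everywhere. On $\{|u|\le r\}$,
$$f^0\ge(\lambda-br^\beta)(1+c_2^2s^2/5)\ge\lambda$$
for $C_2$ large. So the whole patch lies in $L$.

All the instances thus lie in $\mathcal P_{\rm cl}$, and an estimate with Hausdorff error below $r/3$ recovers every bit.

**One point carries no information.** Fix $u$, and substitute $\vartheta'_z=\vartheta_z+\omega_zu_1/s$. This preserves the joint law of the phases and signs. It turns $W^1(u)$ into $W^0(u)$, and $DW^1(u)$ into $DW^0(u)+R(u,\omega)$. Consequently
$$\mathbb E\big[p^j(u)\,\mathbf 1\{g^j(u)\in\cdot\}\mid\xi\big]\quad\text{does not depend on }j. \tag{11}$$

**The priors.** Let $\Pi_j$ be the law above, reweighted by $\exp(n\int p^j)/\mathcal Z_j$, where $\mathcal Z_j$ is the normalizing constant. The weight cancels the exponential factor in the Poisson likelihood. On configurations with base points $V=\{u_1,\dots,u_k\}$, the measure $Q_j$ is therefore
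$$\frac{n^k}{\mathcal Z_j\,k!}\,du_1\cdots du_k\;\mathbb E\Big[\prod_ip^j(u_i)\,\mathbf 1\{(g^j(u_i))_i\in\cdot\}\Big], \tag{12}$$
with $\mathbb E$ the original product expectation.

**Good configurations.** Call $e=\{u,u'\}\subseteq V$ a *pair* if both points lie in the support of one $\chi_z$. For a large constant $C$, put
$$\delta_e:=\min\{t,\operatorname{dist}(e,V\setminus e)\},\qquad \alpha_e:=C(s/t)^4(t/\delta_e)^{9/2}.$$
Call $V$ *good* if $\delta_e\ge t(s/t)^{5/6}$ for every pair and $\sum_e\alpha_e\le C'I$.

Given the patch, $V$ is a Poisson process with intensity at most $2\lambda n$. The expected number of pairs that violate the first condition is
$$O\big(nr^d(s/t)^{d+5d/6}\big)=O\big(I\,(s/t)^{5d/6-4}\big)=o(1).$$
Since $d>9/2$, the expectation of $\sum_e\alpha_e$ is at most a constant times
$$nr^d(s/t)^{d+4}\Big(1+n\int_{|v|<t}(t/|v|)^{9/2}dv\Big)\lesssim I .$$
So $Q_j(\text{good})\ge1/2$ for $C'$ large. In a good configuration, $\delta_e/s\to\infty$ uniformly, the pairs are disjoint, and $\alpha_e\le1/2$.

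**Factorization.** Fix a good $V$. For each pair $e=\{u,u'\}$, choose the mask scale $\ell\in(\delta_e/(8\sqrt d),\delta_e/(4\sqrt d)]$ and a point $z\in\ell\mathbb Z^d$ nearest to $u$. The bump $\chi((\cdot-z)/\ell)$ equals $1$ at $u$ and $u'$, and its support contains no other point of $V$. Write $\xi_e$ for its coefficient, and $\xi^-$ for all the mask coefficients not chosen for any pair.

Given $\xi^-$, the different pairs and unpaired points depend on disjoint sets of independent variables. So the conditional version of the expectation in (12) is a product measure. By (11), the factors of the unpaired points do not depend on $j$. Let $\mu_e^j$ be the factor of the pair $e$. We claim that
$$\operatorname{Aff}(\mu_e^0,\mu_e^1)\ge(1-\alpha_e)\max_j|\mu_e^j| . \tag{13}$$

*Masses.* Taylor expansion gives, for both $j$,
$$p^j=\bar f\,\big[\mathcal J(DG)+\mathcal J'(DG)DW^j\big]+O(s^2).$$
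The term $DW^j=O(s)$ is centered and independent of $G$. Hence $|\mu_e^0|-|\mu_e^1|=O(s^2)$, and both masses are $\lambda^2+o(1)$.

*Removing the weights.* Let $\nu^j$ be the law of $(g^j(u),g^j(u'))$ given $\xi^-$. Since $p^j=\bar f(1+O(t^2))$,
$$\mathsf H\big(\mu_e^j,\ \bar f(u)\bar f(u')\nu^j\big)\lesssim t^2 .$$

*Hiding the spiral.* Let $\Xi$ be the affine map, constant in directions orthogonal to $u'-u$, whose addition to $\xi_e$ changes $G$ by $W^j$ at $u$ and $u'$. It is linear in $W^j$, so it is centered and independent of $\xi_e$. Since $|W^j|\lesssim s^2$ and $\|DW^j\|\lesssim s$, its coefficients are at most
$$\delta:=C(s/t)(t/\ell)^{9/8}=o(1).$$
The law $\nu^j$ is the image of the law of $\xi_e+\Xi$ under a map that does not depend on $j$.

A nonnegative function with bounded Hessian satisfies $|\nabla\varphi|^2\lesssim\varphi$. So the density of $\xi_e+\Xi$ is
$$\mathbb E\,\varphi(\cdot-\Xi)^2=\varphi^2+O(\varphi\delta^2+\delta^4).$$
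Treating the cases $\varphi\ge\delta^2$ and $\varphi<\delta^2$ separately, its square root is $\varphi+O(\delta^2)$. The supports are bounded, so $\mathsf H(\nu^0,\nu^1)\lesssim\delta^2$.

We now have $\mathsf H^2(\mu_e^0,\mu_e^1)\lesssim t^4+\delta^4$. Because $s\ge t^2$, both $s^2$ and $t^4$ are at most $(s/t)^4$. The identity $2\operatorname{Aff}=|\mu_e^0|+|\mu_e^1|-\mathsf H^2$ then gives (13).

**Conclusion.** Choose $j$ with $\mathcal Z_j\ge\mathcal Z_{1-j}$. The affinity is multiplicative over products. By Cauchy–Schwarz, it can only increase when we average over $\xi^-$. Using (12) and (13) on good configurations,
$$\operatorname{Aff}(Q_0,Q_1)\ge\frac{\mathcal Z_j}{\sqrt{\mathcal Z_0\mathcal Z_1}}\,Q_j(\text{good})\,e^{-2C'I}\ge\tfrac12e^{-2C'I}.$$
Hence
$$\int dQ_0\wedge dQ_1\ge\tfrac12\operatorname{Aff}(Q_0,Q_1)^2\ge\tfrac18e^{-4C'I}.$$
The constant $C'$ does not depend on $c_1$, and $N$ grows like a fixed power of $n$. For $c_1$ small, Lemma 10 therefore applies. This proves (b). ∎
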